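# Goal relaxation and the optimal convergence rate, up to logarithmic factors, of ordinal comparison with unknown settling time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the selection, by independent simulation replications, of $k$ designs that contain at least $r$ of the $m$ best among $N$. We assume only that the performance estimates are consistent and that the $m$ best designs are strictly better than the others. The simulation effort may be random and is measured by its mean. Let $t^*$ be the run length beyond which each good design beats each bad one with probability at least $3/4$. When $t^*$ is unknown, we show that the best exponential rate of the error probability that one procedure can guarantee for all systems is, up to logarithmic factors,
$$(t^*)^{-\gamma},\qquad \gamma=\sec^2\frac{\pi}{2q+2}.$$
Here $q$ is the largest number of arbitrary candidate top-$m$ sets that one selection can serve. It equals $k$ when $r=m=1$, and $\lfloor k/r\rfloor$ when $N$ is large. The lower bound holds even for bounded i.i.d. outputs. We also show that, for i.i.d. outputs with finite mean, no estimator of the performance value converges exponentially for all distributions and all tolerances.

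## 1. Introduction

The designs of a stochastic discrete event system usually have to be compared by simulation, and the analyst seldom knows how long a run must be. An initial transient or a rare costly event can make a poor design look good in every short run. Ordinal optimization [11] seeks to reduce the simulation burden. Three of its ideas concern us here.

1. (Order before value) The ranking of the designs should be easier to learn than their performance values.

2. (Goal relaxation) It is enough to retain $k$ designs of which at least $r$ belong to the true top $m$.

3. (Data-driven run lengths) The simulation effort should depend on what has been observed.

The first idea was given a theoretical basis by Dai [5] and Xie [18]. Xie studied the relaxed goal $(r,k,m)$ and proved that its error probability decays exponentially for i.i.d. and regenerative outputs under exponential moment conditions. For general ergodic systems he obtained a Chebyshev bound, together with a heuristic suggesting an exponential rate of order $\Delta^2/\sigma^2$. Here $\Delta$ is the performance gap and $\sigma^2/t$ is the variance at time $t$. The benefit of goal relaxation under independent noise was analysed in [14], and rate-optimal allocations for known distributions were found in [9].

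Less is known when the analyst has no quantitative information on the system. Glynn and Juneja [10] showed that, on broad classes of unbounded distributions, a prescribed error level $\delta$ cannot be met with mean effort $O(\log(1/\delta))$, even asymptotically. Positive results are available when moment bounds are known [1, 10]. Recent general theories of sequential testing [6, 17] also concern an error level prescribed over a given model. These works do not say what rate can be guaranteed from ergodicity alone, or how that rate depends on the relaxation of the goal.

This paper answers both questions up to logarithmic factors. We allow independent replications. As in the efficiency curves of [3], we measure the error probability against the mean simulation effort. Our main contributions are the following.

1. One procedure, using no information on the system, has exponential rate $(t^*)^{-\gamma}$ up to logarithmic factors on every ergodic system whose top-$m$ set is unique (Theorem 4.1). The bound is non-asymptotic, and the designs may be arbitrarily dependent.

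2. No procedure based on observed outputs can guarantee a smaller power $\gamma$, even for independent designs with bounded i.i.d. outputs (Theorem 5.1). This holds for every nontrivial $(N,r,k,m)$.

3. The same procedure has rate $1/t^*$ up to logarithmic factors when short runs are not misleading. For i.i.d. outputs with small gaps, it attains the heuristic rate $\Delta^2/\sigma^2$ up to such factors if the standardized third moments of the output differences are bounded. Without that restriction, the best guarantee is $(\Delta^2/\sigma^2)^\gamma$ (Corollary 5.1 and Theorem 5.1).

4. For i.i.d. outputs with finite mean, no estimator of the value converges exponentially for all distributions and all tolerances, even with random effort (Theorem 6.1). In [5, 18], exponential convergence of the order is deduced from that of the values. Here the first holds and the second cannot.

An analyst who knows $t^*$ can obtain a rate of order $1/t^*$. The price of not knowing it is thus about $(t^*)^{\gamma-1}$, and goal relaxation removes most of this price. For the goal of keeping the best design in a list of $k$, the values are:

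| $k$ | 1 | 2 | 3 | 10 | large |
|---|---|---|---|---|---|
| $\gamma$ | $2$ | $4/3$ | $4-2\sqrt2\approx1.17$ | $\approx1.02$ | $\approx 1+\pi^2/(4k^2)$ |

Several ingredients are borrowed. Majority voting over replications is classical [12]. Sharing effort among geometrically increasing run lengths comes from restart strategies [15], and confirming a tentative decision or starting again comes from feedback coding [19]. Our lower bounds use rare large outputs, as in [2, 10], and nested alternatives against a list, as in [4]. They extend to longer cycles the product inequality for two sequential error exponents [16]. Related obstacles to mean estimation with unknown variance appear in [8], and topological methods for nonparametric testing in [7].

Section 2 formulates the problem. Section 3 describes the procedure and its basic properties, and Section 4 establishes its convergence rate. Section 5 treats i.i.d. and regenerative outputs and proves optimality. Section 6 examines fixed budgets and value estimation.

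## 2. Selection procedures and confidence probability

Let $\Theta$ be a set of $N\ge2$ designs with unknown performance measures $J(\theta)$, larger values being better. A *replication* of integer length $t$ simulates all designs in parallel, costs $t$, and returns estimates $L(\theta,t)$, $\theta\in\Theta$. The estimates within a replication may have any joint law. Different replications are independent. We assume that:

**(A)** $L(\theta,t)\to J(\theta)$ in probability for every $\theta$, and there is a set $G$ of $m$ designs with
$$\Delta:=\min_{\theta\in G}J(\theta)-\max_{\theta\notin G}J(\theta)>0 .$$

This is implied by the ergodicity and ordering assumptions of [18]. The designs of $G$ are called good and the others bad.

### 2.1. The relaxed goal

Let $1\le r\le\min(k,m)$. A *list* is a set of $k$ designs. It *serves* an $m$-set $A$ if it contains at least $r$ members of $A$. We suppose that $k+m-r<N$, since otherwise every list serves every $m$-set.

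Let $q$ be the largest integer such that any $q$ $m$-sets are served by a common list. No list serves all $m$-sets, so $q$ is finite. Taking $r$ designs from each set shows that $q\ge\lfloor k/r\rfloor$. Considering disjoint sets shows that equality holds when $N\ge(\lfloor k/r\rfloor+1)m$. In particular, $q=k$ when $r=m=1$. Put
$$\alpha=\frac{\pi}{2q+2},\qquad \gamma=\frac1{\cos^2\alpha}\in(1,2].$$
By the definition of $q$, we may fix $m$-sets $G_0,\dots,G_q$ such that
$$\text{no list serves all of } G_0,\dots,G_q. \tag{1}$$

A *procedure* has an integer parameter $n$. It spends a random effort $\tau_n$ and returns a list. We write $T_n=E[\tau_n]$, and $e_n$ for the probability that the list does not serve $G$. Thus $1-e_n$ is the confidence probability. The procedure *has rate* $\rho$ on a system if
$$T_n<\infty,\qquad T_n\to\infty,\qquad \limsup_{n\to\infty}\frac{\log e_n}{T_n}\le-\rho .$$

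### 2.2. Settling time and reversal time

Let $p_t(\theta,\theta')=P[L(\theta,t)>L(\theta',t)]$. For a matrix $p$ of such probabilities, or of the corresponding empirical frequencies, define the *score* of an $m$-set $A$ by
$$s(A,p)=\min_{\theta\in A,\ \theta'\notin A}p(\theta,\theta').$$
Since $p(\theta,\theta')+p(\theta',\theta)\le1$, at most one $m$-set has score above $1/2$. The norm $\|\cdot\|$ of a matrix is its largest absolute entry.

The *settling time* $t^*$ is the least positive integer such that $s(G,p_t)\ge3/4$ for all $t\ge t^*$. It is finite under (A).

The *reversal time* $t^\circ$ is the least positive integer such that, for all $t\ge t^\circ$ and all $m$-sets $A$,
$$s(A,p_t)>3/5\quad\Longrightarrow\quad s(A,p_{2t})\ge\min\{s(A,p_t),\,3/4\}. \tag{2}$$
Beyond $t^\circ$, a set that is clearly ahead does not lose ground when the run length doubles. For $t\ge t^*$, only $G$ has score above $3/5$. Hence $t^\circ\le t^*$.

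**Remark 2.1.** If $t^*$ is known, one can spend a budget $T$ on replications of length $t^*$ and serve the set whose empirical score exceeds $1/2$. By Hoeffding's inequality, the error probability is at most $N^2\exp(-\lfloor T/t^*\rfloor/8)$.

## 3. A selection procedure and its basic properties

### 3.1. The origin of the exponent

Both the upper and the lower bound rest on the following linear forms. For real $y_1,\dots,y_q$ and $y_0=0$, let
$$F_i(y)=y_i-\gamma y_{i-1}-(\gamma-1)\sum_{l=i}^q y_l,\qquad 1\le i\le q .$$

**Lemma 3.1.**

a) There is no $y$ with $F_i(y)>0$ for all $i$.

b) The numbers $x_i=\sin(i\alpha)/\cos^i\alpha$ satisfy $0=x_0<x_1<\dots<x_q$ and $F_i(x)=0$ for all $i$.

*Proof.* a) Let $\Lambda_i=\cos^i\alpha\,\sin(i\alpha)$ and
$$\lambda_i=\Lambda_i-\Lambda_{i-1}=\cos^{i-1}\alpha\,\sin\alpha\,\cos(i\alpha).$$
Then $\lambda_1,\dots,\lambda_q>0$ and $\lambda_{q+1}=0$. The coefficient of $y_l$ in $\sum_{i=1}^q\lambda_iF_i(y)$ is
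$$\lambda_l-\gamma\lambda_{l+1}-(\gamma-1)\Lambda_l=2\Lambda_l-\Lambda_{l-1}-\gamma\Lambda_{l+1}.$$
It vanishes because $\sin((l-1)\alpha)+\sin((l+1)\alpha)=2\cos\alpha\sin(l\alpha)$. Hence $\sum_i\lambda_iF_i\equiv0$.

b) We have $x_{i+1}-x_i=\sin\alpha\cos(i\alpha)/\cos^{i+1}\alpha$, which is positive for $0\le i\le q$ and zero for $i=q+1$. The same sine identity gives
$$\delta_i:=x_i-\gamma x_{i-1}=x_{i+1}-x_i .$$
Thus $\delta_i-\delta_{i+1}=(\gamma-1)x_i$ and $\delta_{q+1}=0$. Summing gives $F_i(x)=0$. ∎

### 3.2. The procedure

*Level* $j\ge0$ refers to replications of length $2^j$. Set
$$w_j=2^j(j+1)^2,\qquad \beta_j=\frac35+\frac1{20(j+1)},$$
$$\eta_j=\frac1{800(j+1)^5},\qquad \kappa_j=\eta_j^{-2}\log(16^{j+1}N).$$
Note that $w_0=1$, $w_j\le8^j$ and $0.6<\beta_j\le0.65$.

For $j\ge1$, let $\chi_j$ be equal to $0$ on $(-\infty,\beta_j]$, equal to $1$ on $[\beta_{j-1},\infty)$, and affine in between. For two matrices $p,p'$, put
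$$\phi_j(p,p')=\max_A\big[\chi_j(s(A,p))-\chi_j(s(A,p'))\big]^+\in[0,1].$$
This is a continuous indicator that a leading set has lost its lead. It satisfies
$$|\phi_j(p,p')-\phi_j(\tilde p,\tilde p')|\le20j(j+1)\big(\|p-\tilde p\|+\|p'-\tilde p'\|\big). \tag{3}$$

The procedure maintains a number of replications $R_j$ and a budget $B_j$. Let $n\ge\kappa_0$.

**Step 1 (Exploration).** Set $R_0=B_0=n$. Run $n$ replications at level $0$, and let $f_0$ be their matrix of pairwise winning frequencies. For $j=1,2,\dots$, set
$$R_j=\min\{R_{j-1},\,B_{j-1}/w_j\}. \tag{4}$$
If $R_j<\kappa_j$, set $D=j-1$ and $B=B_D$, and go to Step 2. Otherwise run $\lceil R_j\rceil$ replications at level $j$, let $f_j$ be their frequency matrix, and set
$$B_j=\max\{B_{j-1},\ R_j\,w_j^{\gamma\phi_j(f_{j-1},f_j)}\}. \tag{5}$$

**Step 2 (Check).** For each $j\le D$, run $\lceil B/w_j\rceil$ new replications at level $j$, with frequency matrix $g_j$. If $\|g_j-f_j\|>1/20$ for some $j$, discard all data and return to Step 1.

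**Step 3 (Selection).** The *leader* at level $j\le D$ is the $m$-set $A$ with $s(A,f_j)>\beta_j$, if there is one. A *reign* is a maximal interval of levels $[a,b)\subseteq\{0,\dots,D\}$ on which one and the same set is the leader. It is *finished* if $b\le D$. It is *protected* if it is finished and
$$B/w_b<R_a .$$
Return a list that serves the leader at level $D$, if any, and the leaders of all protected reigns.

Step 1 terminates because $R_j\le n$ and $\kappa_j\to\infty$. One execution of Steps 1 and 2 is called an *attempt*.

The idea of Step 3 is as follows. A former leader came to power on the evidence of $R_a$ replications. It is dropped only if its fall has been confirmed by at least as many. Otherwise it keeps a place in the list. We now show that the budget increases in (5) always leave enough places.

### 3.3. The number of protected reigns

**Property 3.1.** For any values $\phi_j\in[0,1]$ in (4)–(5), $R_j$ is non-increasing, $B_j$ is non-decreasing, and
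$$R_jw_j\le B_j\le R_jw_j^\gamma .$$
In the procedure, the right inequality is an equality if $j=0$, or if $j=b$ for a finished reign $[a,b)$.

*Proof.* Monotonicity, the left inequality and the case $j=0$ are immediate. For $j\ge1$ we have $B_{j-1}\le R_jw_j^\gamma$. Indeed, this follows by induction if $R_j=R_{j-1}$, and otherwise $B_{j-1}=R_jw_j$. Relation (5) now gives the right inequality, with equality when $\phi_j=1$.

If a reign of $A$ finishes at $b$, then $s(A,f_{b-1})>\beta_{b-1}$ and $s(A,f_b)\le\beta_b$. Hence $\phi_b=1$. ∎

**Property 3.2.** There are at most $q-1$ protected reigns. Consequently, the list required in Step 3 always exists.

*Proof.* Let $[a,b)$ be protected. By (4) and $R_a>B/w_b\ge B_a/w_b$,
$$R_b\ge\min\{R_a,\,B_a/w_b\}=B_a/w_b .$$
Property 3.1 then gives
$$B_b=R_bw_b^\gamma\ge B_a\,w_b^{\gamma-1}. \tag{6}$$

Suppose that $[a_i,b_i)$, $i=1,\dots,q$, are protected reigns in increasing order. Put $b_0=0$ and $y_i=\log w_{b_i}$, so that $y_0=0$ and $b_{i-1}\le a_i$. Applying (6) to reigns $i,\dots,q$ yields
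$$B\ge B_{b_{i-1}}\exp\Big((\gamma-1)\sum_{l=i}^qy_l\Big).$$
On the other hand, protection and Property 3.1 give
$$B<R_{a_i}w_{b_i}\le R_{b_{i-1}}w_{b_i}=B_{b_{i-1}}\exp(y_i-\gamma y_{i-1}).$$
Therefore $F_i(y)>0$ for every $i$, which contradicts Lemma 3.1 a). ∎

## 4. Convergence rate for general ergodic systems

In this section (A) holds, and $c,C$ denote positive absolute constants.

### 4.1. The noiseless schedule

Let $\bar R_j,\bar B_j$, $j\ge0$, be given by (4)–(5) with the same $n$, with $p_{2^j}$ in place of $f_j$, and without stopping. Put
$$h=\lceil\log_2t^*\rceil,\qquad h_0=\lceil\log_2t^\circ\rceil\le h,$$
$$M=\bar R_h,\qquad W=\max\{w_h,\,w_{h_0}^\gamma\}.$$
We shall see that the error probability is exponentially small in $M$, and that the mean effort is at most of order $MW+\log N$.

**Lemma 4.1.** $\bar B_j\le MW$ for all $j$.

*Proof.* For $j>h_0$, relation (2) and $\chi_j(3/4)=1$ imply $\phi_j(p_{2^{j-1}},p_{2^j})=0$. Hence $\bar B_j=\bar B_{h_0}$ for all $j\ge h_0$. By (4) and Property 3.1,
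$$M\ge\min\{\bar R_{h_0},\,\bar B_{h_0}/w_h\}\ge\bar B_{h_0}/W. \qquad∎$$

Call level $j$ *accurate* if it is run and $\|f_j-p_{2^j}\|\le\eta_j$. Call it *inaccurate* if it is run and this inequality fails. The number $R_j$ is determined by the earlier levels. Hence, when level $j$ is run, Hoeffding's inequality gives
$$P[\text{level } j\text{ is inaccurate}\mid\text{earlier levels}]\le2N^2e^{-2\eta_j^2R_j}\le2\cdot256^{-(j+1)}. \tag{7}$$

**Lemma 4.2.** If levels $0,\dots,j$ are accurate, then $R_i/\bar R_i\in[1/2,2]$ for $i\le j+1$, and $B_i/\bar B_i\in[1/2,2]$ for $i\le j$.

*Proof.* Let $u_i=\max\{|\log(R_i/\bar R_i)|,\ |\log(B_i/\bar B_i)|\}$, so that $u_0=0$. By (4), $|\log(R_i/\bar R_i)|\le u_{i-1}$. By (3) and (5), for $1\le i\le j$,
$$u_i\le u_{i-1}+\gamma\log w_i\cdot20i(i+1)\cdot2\eta_{i-1}\le u_{i-1}+\frac{0.6\log2}{i^2}.$$
We used $\gamma\le2$, $\log w_i\le3i\log2$ and $i+1\le2i$. Since $0.6\,\pi^2/6<1$, we obtain $u_i<\log2$. ∎

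### 4.2. Mean effort and error probability

**Lemma 4.3.** An attempt passes the check with probability at least $1/2$, and
$$n\le T_n\le28MW+C\log N .$$

*Proof.* For $j\le D$ we have $B/w_j\ge R_j\ge\kappa_j$. Thus the last bound in (7) also applies to $g_j$, conditionally on Step 1. If all $f_j$ and $g_j$ are within $\eta_j$ of $p_{2^j}$, the check is passed. It therefore fails with probability at most $4\sum_{j\ge0}256^{-(j+1)}<1/2$.

An attempt costs at least $n$ and at most
$$\sum_{j\le D}2\lceil B/w_j\rceil\,2^j\le4B\sum_{j\ge0}(j+1)^{-2}\le7B .$$
The attempts are i.i.d., so Wald's identity gives $T_n\le14E[B]$, where $B$ refers to the first attempt.

Now $B$ is the maximum of $n$ and of the terms $R_jw_j^{\gamma\phi_j}$, $1\le j\le D$. We have $n\le MW$ by Lemma 4.1. If levels $0,\dots,j$ are accurate, the $j$-th term is at most $2MW$ by Lemmas 4.1 and 4.2. Otherwise some level $i\le j$ is inaccurate, and $R_i\ge R_j\ge\kappa_j$. Since $w_j^\gamma\le64^j$,
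$$B\le2MW+\sum_{j\ge1}64^j\sum_{i\le j}R_i\,\mathbf 1\{\text{level } i\text{ is inaccurate},\ R_i\ge\kappa_j\}.$$
By (7) and $\eta_i\ge\eta_j$, each inner term has expectation at most
$$\sup_{x\ge\kappa_j}2N^2xe^{-2\eta_j^2x}=2\kappa_j\,256^{-(j+1)} .$$
Finally, $\sum_j(j+1)4^{-j}\kappa_j\le C\log N$. Hence $E[B]\le2MW+C\log N$. ∎

**Lemma 4.4.** $e_n\le2\cdot256^{h+1}N^2\exp(-\eta_h^2M)$.

*Proof.* If $M<2\kappa_h$, the right side exceeds $1$. Assume $M\ge2\kappa_h$. By Lemma 4.3, $e_n$ is at most twice the probability that the first attempt passes the check and yields a list that does not serve $G$.

Let $j\le h$, and suppose that all levels below $j$ are accurate. Then Lemma 4.2 gives $R_j\ge M/2\ge\kappa_j$; for $j=0$, use $R_0=n\ge M$. So level $j$ is run. By (7), the levels $0,\dots,h$ are therefore all accurate, except on an event of probability at most
$$2(h+1)N^2\exp(-\eta_h^2M).$$

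Suppose that they are all accurate. Then $R_h\ge M/2$ and $s(G,f_h)\ge3/4-\eta_h>\beta_h$. So $G$ has a reign $[a,b)$ with $a\le h<b$. If this reign is unfinished or protected, $G$ is served. In the remaining case,
$$b\le D\qquad\text{and}\qquad B/w_b\ge R_a\ge R_h\ge M/2 .$$
As $G$ does not lead at level $b$, there are $\theta\in G$ and $\theta'\notin G$ with $f_b(\theta,\theta')\le0.65$. The level $b$, this pair and $B$ are all determined by Step 1.

Passing the check requires $g_b(\theta,\theta')\le0.70$. However, $p_{2^b}(\theta,\theta')\ge0.75$, because $2^b\ge t^*$. Given Step 1, Hoeffding's inequality bounds the probability of passing by $\exp(-M/400)\le\exp(-\eta_h^2M)$.

Adding the two contributions proves the lemma. ∎

### 4.3. The convergence rate

**Theorem 4.1.** There are absolute constants $c,C>0$ such that, for every system satisfying (A) and every $n\ge\kappa_0$, the procedure of Section 3.2 satisfies $n\le T_n<\infty$ and
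$$e_n\le(Nt^*)^C\exp\left(-\frac{c\,T_n}{\max\{t^*,\,(t^\circ)^\gamma\}\,\log^{14}(2t^*)}\right). \tag{8}$$
In particular, it has rate $c\,(t^*)^{-\gamma}\log^{-14}(2t^*)$ on every such system.

*Proof.* Lemma 4.3 gives $M\ge(T_n-C\log N)/(28W)$. Insert this in Lemma 4.4 and use
$$2^{h+1}\le4t^*,\qquad h+1\le3\log(2t^*),\qquad W\le4(h+1)^4\max\{t^*,(t^\circ)^\gamma\}.$$
Since $\eta_h^{-2}=800^2(h+1)^{10}$ and $N\ge2$, this yields (8). The last assertion follows from $t^\circ\le t^*$. ∎

**Remark 4.1.** The procedure uses only the ranking observed in each replication. The measure $J(\theta)$ may therefore be any consistently estimable quantity, such as a steady-state mean or a quantile.

**Remark 4.2.** Since $M\le n$, we have $T_n=O(n)$ on each system. There is no conflict with [10], because the constant in the exponent depends on the system. In particular, the procedure does not certify a prescribed confidence level.

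## 5. I.i.d. and regenerative outputs

A system has *i.i.d. outputs* if each time step produces an independent copy of a vector $X=(X(\theta))_{\theta\in\Theta}$, $J(\theta)=E[X(\theta)]$, and $L(\theta,t)$ is the empirical mean. Consecutive blocks of a single run then serve as replications. When the variances are finite, put
$$\sigma^2=\max_\theta\operatorname{Var}X(\theta),\qquad d=1+\sigma^2/\Delta^2 .$$
Chebyshev's inequality gives $s(G,p_t)\ge1-4\sigma^2/(t\Delta^2)$. Hence $t^*\le16d$.

### 5.1. Rates attained by the procedure

**Corollary 5.1.** Consider i.i.d. outputs with finite means and $\Delta>0$. The procedure has a positive rate. Moreover:

a) If the variances are finite, it has rate $c\,d^{-\gamma}\log^{-14}(2d)$.

b) Suppose in addition that $E|Z-EZ|^3\le\nu(\operatorname{Var}Z)^{3/2}$ for every difference $Z=X(\theta)-X(\theta')$ between a good and a bad design. Then it has rate $c(\nu)\,d^{-1}\log^{-14}(2d)$, where $c(\nu)>0$ depends only on $\nu$.

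*Proof.* Assumption (A) holds by the law of large numbers. The first claim and a) then follow from Theorem 4.1. For b), it suffices to prove (2) for all $t\ge10^4\nu^2$.

For such $t$, the Berry–Esseen inequality shows that each good–bad probability $p_t(\theta,\theta')$ is within $0.01$ of $\Phi(\sqrt t\,EZ/\sqrt{\operatorname{Var}Z})$. Here $\Phi$ is the standard normal distribution function, and a constant $Z$ gives probability $1$. Hence every $A\ne G$ has score at most $0.51$.

Also, for some $x\in(0,\infty]$, the scores $s(G,p_t)$ and $s(G,p_{2t})$ are within $0.01$ of $\Phi(x)$ and $\Phi(\sqrt2x)$ respectively. Suppose that $s(G,p_t)>0.6$, so that $x>0.22$. If $\Phi(\sqrt2x)\ge0.76$, then $s(G,p_{2t})\ge3/4$. Otherwise $\sqrt2x<0.71$, and
$$\Phi(\sqrt2x)-\Phi(x)\ge(\sqrt2-1)(0.22)\,\Phi'(0.71)>0.02 .$$
In that case $s(G,p_{2t})\ge s(G,p_t)$. ∎

**Remark 5.1.** Consider independent regenerative designs started at regeneration epochs. Suppose that cycle lengths and cycle rewards are integrable and that $\Delta>0$. Let $t$ count cycles, and let $L(\theta,t)$ be the classical ratio estimator. Then (A) holds, and consecutive blocks of cycles are replications. By Wald's identity, the mean total simulated time is $T_n$ times the sum of the mean cycle lengths. Theorem 4.1 thus applies without the bounded rewards and exponential moments used in [18] for fixed run lengths.

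### 5.2. Optimality of the exponent

For the negative results, a procedure is *any* randomized stopping rule for the sequence of output vectors, followed by any choice of a list. It sees the numerical outputs, but it does not see or control the simulator's inputs.

In our examples the designs are independent. Procedures that simulate different designs for different lengths are then covered as well, since they can be emulated by reading one new vector for each scalar output requested. Charging $1/N$ instead of $1$ for such an output changes only constants.

Write $K(P,Q)$ for the Kullback–Leibler divergence between the laws of one output vector. We use the standard change of measure inequality (see [13, Lemma 1]). If $P$ and $Q$ are mutually absolutely continuous, $\tau$ has finite mean under both, and $\mathcal E$ is an event determined at time $\tau$, then
$$E_P[\tau]\,K(P,Q)\ge P[\mathcal E]\log\frac1{Q[\mathcal E]}-\log2 . \tag{9}$$
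We also use the following elementary bound for Bernoulli laws with parameters $a,b\in(0,1/2]$:
$$K(\mathrm{Ber}(a),\mathrm{Ber}(b))\le a\log^+(a/b)+2b. \tag{10}$$

**Theorem 5.1.** Fix $N,r,k,m$ with $k+m-r<N$, and let $c>0$. No procedure has rate
$$c\,d^{-\gamma}\log^3(2d)$$
on all systems with $\Delta>0$, independent designs and finitely supported i.i.d. outputs. The same is true with $t^*$ in place of $d$.

*Proof.* Suppose that such a procedure exists. Let $z$ be large. The constants $c_1,c_2,C_1,C_2$ below do not depend on $z$. With $x_i$ as in Lemma 3.1, put
$$t_i=z^{x_i}\quad(0\le i\le q),\qquad \varepsilon=1/t_q .$$

*A finite family of systems.* Let $\omega=(\omega_0,\dots,\omega_l)$ be a sequence of distinct elements of $\{0,\dots,q\}$ with $\omega_0=0$. We call $l$ its depth. The system $P_\omega$ has outputs
$$X(\theta)=\sum_{i=0}^q2^i\,t_i\,\xi_{i,\theta},$$
where the $\xi_{i,\theta}$ are independent Bernoulli variables with
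$$P[\xi_{i,\theta}=1]=\begin{cases}1/t_i&\text{if } i\le l\text{ and }\theta\in G_{\omega_i},\\ \varepsilon/t_i&\text{otherwise.}\end{cases}$$

Designs in $G_{\omega_l}$ have mean at least $2^l$, and the others have mean at most $2^l-1+2^{q+1}\varepsilon$. For large $z$, the good set is therefore $G_{\omega_l}$ and $\Delta\ge1/2$. All variances are at most $4^{q+1}t_l$. Thus both $d$ and $t^*$ are at most a constant times $t_l$.

The function $x\mapsto x^{-\gamma}\log^3(2x)$ is positive and continuous on $[1,\infty)$ and eventually decreases to zero. Hence, in either version of the theorem, the procedure has rate
$$\rho_l=c_1\,t_l^{-\gamma}\log^3(2t_l)$$
on every system of depth $l$.

If $\omega$ has depth $l$ and is a proper prefix of $\omega'$, their Bernoulli parameters differ only for $i>l$. By (10) and data processing,
$$\max\{K(P_\omega,P_{\omega'}),\,K(P_{\omega'},P_\omega)\}\le\frac{C_1\log z}{t_{l+1}} . \tag{11}$$

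*A cycle of systems.* Write $T_n(\omega)$ and $e_n(\omega)$ for the mean effort and the error probability under $P_\omega$. Draw an arrow $\omega\to\omega'$ if, under $P_\omega$, the returned list fails to serve the good set of $P_{\omega'}$ with probability at least $1/(q+1)$.

The family is finite. We may therefore fix $n$ so large that every $\omega$, of depth $l$ say, satisfies
$$e_n(\omega)\le e^{-\rho_lT_n(\omega)/2}<\frac1{q+1},\qquad \rho_lT_n(\omega)\ge4(q+1)\log2 .$$
For an arrow $\omega\to\omega'$, where $\omega'$ has depth $l'$, inequality (9) then gives
$$T_n(\omega)\,K(P_\omega,P_{\omega'})\ge\frac{\rho_{l'}\,T_n(\omega')}{4(q+1)} . \tag{12}$$

Start from $\omega=(0)$. By (1), under $P_\omega$ the list fails to serve some $G_i$ with probability at least $1/(q+1)$. The index $i$ is not the last entry of $\omega$, because $e_n(\omega)<1/(q+1)$. If $i$ does not occur in $\omega$, append it and continue. Otherwise there is an arrow from $\omega$ to its prefix ending in $i$. This second case occurs at depth $q$ at the latest. We obtain a cycle
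$$\omega^{(a)}\to\omega^{(a+1)}\to\dots\to\omega^{(l)}\to\omega^{(a)},\qquad0\le a<l\le q,$$
in which $\omega^{(i)}$ is the prefix of $\omega^{(l)}$ of depth $i$.

*The contradiction.* Multiply (12) around the cycle. The mean efforts cancel. With $v=l-a+1\ge2$, relation (11) gives
$$\prod_{i=a}^l\rho_i\le(C_2\log z)^v\ t_{a+1}^{-1}\prod_{i=a+1}^lt_i^{-1}. \tag{13}$$
Since $F_{a+1}(x)=0$,
$$x_{a+1}\ge\gamma x_a+(\gamma-1)\sum_{i=a+1}^lx_i .$$
So the right side of (13) is at most $(C_2\log z)^v\prod_{i=a}^lt_i^{-\gamma}$.

At least $v-1$ of the indices $a,\dots,l$ are positive. So the left side of (13) is at least $c_2(\log z)^{3(v-1)}\prod_{i=a}^lt_i^{-\gamma}$. Since $2\le v\le q+1$ and $3(v-1)>v$, this is impossible for large $z$. ∎

**Remark 5.2.** Adding suitable small constants to the outputs makes all the means distinct and leaves the proof unchanged. The systems then satisfy all hypotheses of [18, Theorem 5.1]. The obstacle is thus present among systems for which exponential convergence was already known.

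**Remark 5.3.** The term $t^*$ in (8) is also needed. Consider the $q+1$ Gaussian systems with mean vectors $\Delta\mathbf 1_{G_i}$ and identity covariance, where $\Delta\le1$. They have $t^\circ=1$, settling time of order $\Delta^{-2}$, and mutual divergences at most $m\Delta^2$. Suppose that a procedure has rate $\rho$ on all of them. For large $n$, apply the argument of (12) to an arrow leaving the system with the smallest mean effort. This gives $\rho\le4(q+1)m\Delta^2$.

## 6. Fixed budgets and value estimation

We now show that Theorem 4.1 needs an effort that adapts to the system, and that it has no counterpart for values.

Let $U$ be the set of summable sequences $u=(u_i)_{i\ge1}$ with $0\le u_i\le1$. It is complete for the $\ell^1$ distance. Let $Q_u$ be the law of $\sum_{i\ge1}8^i\xi_i$, where the $\xi_i$ are independent Bernoulli variables with parameters $(2^{-i^2}+u_i)8^{-i}$. Its mean is $J(u)=J(0)+\sum_iu_i$. All its moments are finite if $u$ has finite support. By (10) and data processing,
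$$K(Q_u,Q_v)\le\sum_{i\ge1}K_i(u_i,v_i),\qquad0\le K_i\le8i^2\,8^{-i}, \tag{14}$$
where the Bernoulli divergence $K_i$ is continuous and vanishes when $u_i=v_i$.

### 6.1. Fixed budgets

The following property adapts the argument of [10] to relaxed goals.

**Property 6.1.** No procedure satisfies both $T_n\le n$ and $\limsup_n n^{-1}\log e_n<0$ on all systems with $\Delta>0$ and i.i.d. outputs having moments of every order.

*Proof.* Suppose that one does. We choose $1=i_0<i_1<\dots<i_q$ successively. In the system $P_l$, the designs are independent and design $\theta$ has law $Q_u$, where
$$u_{i_j}=2^{j-q}\,\mathbf 1\{\theta\in G_j\}\quad\text{for } j\le l,$$
and all other coordinates are zero. The good set of $P_l$ is $G_l$.

Once $P_l$ is defined, take $\rho_l>0$ with $e_n\le e^{-\rho_ln}$ under $P_l$ for all large $n$. If $l<q$, choose $i_{l+1}$ so large that
$$N\sum_{i\ge i_{l+1}}8i^2\,8^{-i}<\frac{\rho_l}{q+1}.$$
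By (14), $K(P_q,P_l)<\rho_l/(q+1)$ for every $l<q$.

Under $P_q$ the error probability tends to zero. By (1), there is therefore an $l<q$ such that, for infinitely many $n$, the list fails to serve $G_l$ with probability at least $1/(q+1)$ under $P_q$. For these $n$, once they are large, (9) gives
$$nK(P_q,P_l)\ge\frac{\rho_ln}{q+1}-\log2,$$
which is a contradiction. ∎

### 6.2. Order and value

An *estimation procedure* observes i.i.d. outputs of one design until a stopping time $\tau_n$ and returns an estimate $\hat J_n$ of their mean $J$. We say that it *converges exponentially* for a distribution if $T_n=E[\tau_n]$ is finite, $T_n\to\infty$, and
$$\limsup_{n\to\infty}\frac1{T_n}\log P[|\hat J_n-J|>\varepsilon]<0\qquad\text{for every }\varepsilon>0 .$$
The empirical mean has this property under an exponential moment condition.

**Theorem 6.1.** No estimation procedure converges exponentially for all the distributions $Q_u$, $u\in U$. In contrast, the procedure of Section 3.2 has a positive rate on every system with $\Delta>0$ whose outputs are i.i.d. with marginals in this family.

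*Proof.* The second statement is contained in Corollary 5.1. For the first, suppose that such a procedure exists. Let $T_n(u)$ be its mean effort under $Q_u$. Choose $\rho(u,\varepsilon)>0$ so that the above $\limsup$ under $Q_u$ is at most $-\rho(u,\varepsilon)$.

If $|J(u)-J(v)|>2\varepsilon$, the event $\{|\hat J_n-J(v)|>\varepsilon\}$ has probability tending to $1$ under $Q_u$. Hence (9) gives
$$K(Q_u,Q_v)\,\liminf_n\frac{T_n(u)}{T_n(v)}\ge\rho(v,\varepsilon). \tag{15}$$
All these divergences are finite, and $J(u)>J(0)$ for $u\ne0$. Applying (15) to $(u,0)$ and to $(0,u)$, we find that, for every $u\in U$,
$$0<\liminf_n\frac{T_n(u)}{T_n(0)}\le\limsup_n\frac{T_n(u)}{T_n(0)}<\infty .$$

Let $U_H$ be the set of $u$ for which this $\limsup$ is at most $H$. The sets $U_H$, $H=1,2,\dots$, cover $U$. By Baire's theorem, there are $H$, $v\in U$ and $\varepsilon\in(0,1/4)$ such that $U_H$ is dense in the ball of $U$ with centre $v$ and radius $4\varepsilon$.

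For large $i$, adding $3\varepsilon$ to the $i$-th coordinate of $v$ gives a point of this ball. Choose $u^{(i)}\in U_H$ within distance $\varepsilon/(2i)$ of that point. Then $J(u^{(i)})-J(v)>2\varepsilon$, and $u^{(i)}\to v$ coordinatewise. By (14) and dominated convergence, $K(Q_{u^{(i)}},Q_v)\to0$. On the other hand,
$$\liminf_n\frac{T_n(u^{(i)})}{T_n(v)}\le\frac{H}{\liminf_n T_n(v)/T_n(0)},$$
and this bound is finite and independent of $i$. For large $i$, this contradicts (15). ∎

**Remark 6.1.** Theorem 6.1 concerns one estimator that must work for all tolerances, just as the ordinal procedure works for all gaps. It does not exclude estimators tuned to a single tolerance given in advance.

## 7. Conclusion

We have determined, up to logarithmic factors, the best convergence rate of ordinal comparison that can be guaranteed for ergodic systems with unknown settling time, when independent replications are available and effort is measured by its mean. Goal relaxation changes the power of the settling time in this rate, from $2$ for the selection of the single best design to $\sec^2(\pi/(2q+2))$ in general. In the same framework, order converges exponentially on a class of systems for which no estimator of the value does so at all tolerances.

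The logarithmic factors in Theorems 4.1 and 5.1 do not match, and the constants of the procedure were chosen for the proof and are too large for direct use. Closing the logarithmic gap and designing a practical version are natural next steps. Another is to treat ties between the $m$-th and $(m+1)$-th designs, which assumption (A) excludes.
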